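# SINGLE-USE MEMORIES: THE DEPTH COST OF A CAUSAL MASK ON MEMORY SLOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Memory slots that read a context can attend to one another bidirectionally or in causal order. A causal bank can imitate $m$ bidirectional slots over $T$ layers by spending $m$ fresh slots on every layer. We ask whether extra layers can replace those slots, and determine the exchange rate. On an explicit task, using $mT/\rho$ slots of unchanged size takes depth $T\rho^{\Theta(\rho)}$. On $N$ records, a constant number of bidirectional slots can therefore finish in $O(\log N/\log\log N)$ layers, while a causal bank with more slots and larger states needs $N^{1/20-o(1)}$. Wide slots remove the exponential cost but leave a quadratic one: $m$ causal slots that each take in one word per layer need $\Theta(T^2)$ layers when $T\le m$. The lower bounds allow arbitrary attention scores and feed-forward maps. They assume read-only records and attention outputs accurate to a small inverse power of the input length.

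## 1 INTRODUCTION

Several Transformer variants compute in a small set of latent positions that read a much longer context. Pause tokens and UniGist order these positions causally (Goyal et al., 2024; Deng et al., 2025). The Predictive Abstraction Transformer (PAT) lets the memories of one chunk attend to each other in both directions (Anonymous, 2026). Its Proposition H.7.1 supports this choice by observing that a causal mask leaves no path from a later slot to an earlier one.

A missing path does not by itself establish a cost, since a causal model can arrange its computation differently. Suppose eight slots each retrieve a fact, and each of the next eight retrievals depends on all eight facts. Bidirectional slots exchange their results and continue. Under a causal mask, only the eighth slot sees every result. The model can hand the next retrievals to fresh slots, or it can reuse earlier slots by repeating work. The first option gives the simulation of Merrill and Sabharwal (2025), which adds a new copy of the positions for each layer. We study the second: **how many layers does it cost to reuse causal slots?**

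The first result is a lower bound. We give a task with $T$ stages that $m$ bidirectional slots solve in $2T$ layers. A causal bank with $mT/\rho$ slots of the same size needs $T\rho^{\Omega(\rho)}$ layers. Thus the fresh-slot simulation is optimal up to a constant factor at depth $O(T)$. The bound persists when slots interact bidirectionally within groups, as in PAT, if the groups have at most $m/80$ slots.

The second result is a matching simulation. Checkpoints and recomputation save a factor $\rho$ in slots at a factor $\rho^{O(\rho)}$ in depth. With somewhat larger states, the same schedule applies to every bidirectional bank whose states are unaffected by small attention errors.

The third result treats wide slots, which can store whole stages. Storage is then plentiful, but early slots do not know what to read. With $M$ slots in groups of at most $k$, each taking in one word per layer, the optimal depth is $\Theta(T+\min\{mT^2/M,\;mT/k\})$.

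Both lower bounds divide the grid of slots and layers into blocks. Each block can advance the task by only a few stages, and blocks on the same diagonal cannot help one another.

## 2 Related work

**Causal and bidirectional masks.** Merrill and Sabharwal (2025, Lemma 1) simulate a depth-$\ell$ unmasked Transformer on $n$ positions with $\ell n$ causal padding tokens. We know of no earlier converse, or of a trade-off between this padding and depth. We supply both for latent slots over read-only records. Chen et al. (2024) give a task that an encoder solves in $O(\log H)$ layers and a small decoder cannot solve in $H$, for $H$ up to about $\log\log N$. Their decoder may contextualize its input, so neither result contains the other. In our setting, the depth forced by the mask reaches a power of $N$.

**Read-only contexts.** Xie et al. (2026) prove communication lower bounds for one evolving query over a frozen cache. Zhang (2026) limits compressed recurrent models through their total memory. These obstacles apply to either mask. In our separation, both banks read the same records, and the causal bank has more memory.

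**Pebbling and time–space trade-offs.** Lengauer and Tarjan (1982) show that pebbling a stack of $\lambda$ superconcentrators with few pebbles takes time $\lambda^{\Omega(\lambda)}$. The interval count in Theorem C.1 adapts this kind of argument. Extracting stored values from a machine's later queries follows Dziembowski et al. (2011) and Alwen and Serbinenko (2015). The union bound over intermediate states goes back to Borodin and Cook (1982), and Abrahamson (1991) combines it with matrices having high-rank submatrices. Here such an argument constrains a machine too small to hold one stage. The diagonal decomposition extends it to causal banks that can hold many stages.

**Other tools.** Diagonal orderings are familiar from parallel scheduling (Lamport, 1974). Our error model follows the tolerance of statistical queries (Kearns, 1998). Separating large weights from a concentrated remainder is standard for threshold functions (Servedio, 2007). The general simulation uses online softmax (Milakov and Gimelshein, 2018).

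## 3 Theoretical analysis of slot order

**Memory banks.** The input consists of $N$ records, each holding one digit at a fixed address. A *bank* has $M$ slots, $L$ layers, $h$ heads and value dimension $d$. Each slot has at most $2^S$ possible states and a fixed initial state. The slots form consecutive groups of size at most $k$. A slot sees all records, its own group and all earlier groups. The bank is *causal* if $k=1$, and *bidirectional* if it has one group.

At each layer, each head of a slot gives every visible source a positive weight and a value in $[-1,1]^d$. These may depend arbitrarily on the layer, the head, the reader's index and state, and the source's index and content. A source's content is its digit or its preceding-layer state. This includes softmax attention with any key dimension and positional encoding.

The head returns the weighted average and the logarithm of the total weight. Each returned coordinate may have error up to $\tau\le1$. The slot then applies an arbitrary update, which may depend on its index and layer. It has *intake* $B$ if the update uses the head outputs only through a $B$-bit summary, computed from those outputs and its old state. The answer is any fixed function of the final states. A bank *solves* an input if its answer is correct for every choice of errors.

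**The mixing chain.** Fix integers $m\ge10$ and $T,b\ge1$, and a prime $r$ with $2m<r\le4m$. A *word* is an element of $\Sigma=\mathbb F_r^b$. Put $q=r^b$ and $w=\log_2q$. Define $A\in\mathbb F_r^{m\times m}$ by

$$A_{ji}=(m+j-i)^{-1}.$$

This is a Cauchy matrix, so all its square submatrices are invertible. Equivalently, any $m$ of the $2m$ rows of the identity matrix and $A$ are linearly independent.

The input lists $mT$ tables $f_{t,j}:\Sigma\to\Sigma$ digit by digit, so $N=mTqb$. Starting from $a_1=0\in\Sigma^m$, stage $t$ retrieves $m$ words and mixes them into the next addresses:

$$x_{t,j}=f_{t,j}(a_{t,j}),\qquad a_{t+1}=Ax_t.$$

The answer is the first digit of $x_{T,m}$. A bidirectional bank with $m$ one-word slots solves every input in $2T$ layers (Lemma D.1).

**Range of the lower bounds.** Put $R=q^{1/20}$. A bank for this task is *admissible* if $R$ exceeds a suitable absolute constant and

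$$m,\;T,\;M,\;L,\;h,\;d,\;S,\;1/\tau\;\le\;R.$$

When $mT=q^{o(1)}$, we have $R=N^{1/20-o(1)}$. The lower bounds below concern admissible banks that solve at least half of the inputs.

### 3.1 Reusing narrow causal slots costs superexponentially many layers

Suppose one group stores only a small part of a stage: $kS\le mw/80$. Theorem C.1 shows that, for every integer $\Delta\ge2$,

$$T\le(\Delta+2)\left(1+\frac{80MS}{mw}+\frac{2L}{\Delta^\Delta}\right).\tag{1}$$

To advance about $\Delta$ stages, the bank must spend either a constant fraction of a stage's storage or about $\Delta^\Delta$ layers.

For $S=O(w)$, $L=O(T)$ and large $T$, a sufficiently large constant $\Delta$ gives $M=\Omega(mT)$. More generally, choosing $\Delta^\Delta\ge2L$ shows that each stage's worth of storage supports only $O(\log L/\log\log L)$ stages. Corollary C.2 derives the exchange rate and the separation stated in the abstract.

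### 3.2 Checkpoints and recomputation attain the bound

For every integer $1\le\Delta\le\min(m,T)$, a causal bank with one-word slots solves the task using

$$M\le 6mT/\Delta,\qquad L\le6T\Delta^\Delta$$

(Theorem D.2). It stores every $\Delta$th stage and recomputes the others in small batches. Theorem D.3 extends this schedule to general bidirectional computations.

The cost depends on the complete absence of feedback. Allowing the first slot to read the last gives a solution with $2m+2$ slots and $O(mT)$ layers (Lemma D.1).

### 3.3 Wide causal slots square the depth

Now allow any admissible $S$, and let the intake be $B=w$. For $T\ge4$, $k\le M$ and sufficiently large $b$, the least depth is

$$L=\Theta\!\left(T+\min\left\{\frac{mT^2}{M},\frac{mT}{k}\right\}\right)\tag{2}$$

(Theorem C.3 and Proposition D.4). With $M=m$, $k=1$ and $T\le m$, this is $\Theta(T^2)$. Bidirectional groups improve the order of the depth only once their size exceeds about $M/T$.

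## 4 CONCLUSION

A bidirectional bank can reuse all its slots at every layer. A causal bank must keep spending fresh slots or pay in depth. The price is superexponential in the saving for narrow slots, and linear in the saving for wide slots with limited intake. One task exhibits both prices, with matching constructions.

**Limitations and future work.** The results concern the memory writer in isolation, with read-only sources as in Proposition H.5.1 of the PAT paper. They do not cover sources contextualized by a full token stream. They also leave open exact dense softmax, or output accuracy much finer than $1/R$. Appendix A does cover random noise and exact hard attention. Finally, the constants are large and the bounds are worst-case. They make no prediction for PAT's banks of two to eight slots, where the reported causal-writer ablation changes perplexity only slightly.

## GUIDE TO THE APPENDIX

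| Question | Section |
|---|---|
| How much of the input does a head use? | A |
| How does progress move through a causal bank? | B |
| How far can one block advance? | C |
| Which schedules attain the bounds? | D |

## A ATTENTION WITH A TOLERANCE REDUCES TO TABLE PROBES

A *probe* returns one table entry. A *probe bank* has the slots, layers and mask of a bank, but is deterministic. At each layer, a slot's state determines a list of probes. Its new state depends on their answers and on the visible slot states.

**Lemma A.1 (Few probes reproduce an admissible bank).**

- The bank is admissible and solves at least half of the inputs.

Some probe bank with the same mask and the same $M,L,S,B$ is correct on at least a third of the inputs. It always makes at most $Q$ probes in total, where $2Q\le\sqrt q$.

*Proof: read the heaviest records and average the rest.*

**Choose the records.** Take a uniformly random input. Fix a layer, head, slot and reader state. Let $W_c$ be the largest weight of record $c$ over its $r$ possible digits. Let $P$ contain the $J=\lceil R^6\rceil$ records with largest $W_c$, breaking ties by address. Put

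$$W=\min_{c\in P}W_c,\qquad V=\sum_{c\notin P}W_c,\qquad Y=\frac{WJ}{2r}+\frac Vr.$$

Probe the entries containing the records of $P$. Let $U$ be the head's weighted value sum and $Z$ its total weight. Form $\widehat U,\widehat Z$ by replacing the contribution of records outside $P$ with its expectation. Contributions from slots are kept exactly.

**Bound the error.** By Chernoff's inequality, at least $J/(2r)$ records of $P$ attain their largest weight, except with probability $\exp(-J/(8r))$. The remaining records have expected total weight at least $V/r$. Hence $\widehat Z\ge Y$.

We have $\sum_{c\notin P}W_c^2\le WV$ and $Y^2\ge2WVJ/r^2$. By Hoeffding's inequality, each of the $d+1$ replaced sums is within $\tau Y/4$ of its mean, except with probability $2\exp(-\tau^2J/(16r^2))$. On these events, $\|U\|_\infty\le Z$ gives

$$\left\|\frac UZ-\frac{\widehat U}{\widehat Z}\right\|_\infty\le\frac{\|U-\widehat U\|_\infty+|Z-\widehat Z|}{\widehat Z}\le\frac\tau2,\qquad|\log Z-\log\widehat Z|\le\tau.$$

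These bounds hold for all states of the visible slots.

**Cover every read.** There are at most $R^32^R$ choices of layer, head, slot and state. Since $r\le4R$, the total failure probability is at most

$$R^32^R(2R+3)\exp(-R^2/256)=o(1).$$

Outside this event, feeding the estimates to the original updates gives a permitted run of the bank. Finally, $Q=MLhJ\le2R^9$, so $2Q\le R^{10}=\sqrt q$. □

**Other attention models.** The remaining lower-bound proofs use only the conclusion of Lemma A.1. It also holds in two other settings.

First, suppose each head exactly selects at most $R$ sources of largest weight, with ties between records broken by address. On the Chernoff event, at least $J/(2r)\ge R$ records of $P$ outrank every record outside $P$. Probing $P$ therefore suffices.

Second, suppose errors are independent and uniform on $[-\tau,\tau]$, and the success probability is at least $1/2$. Assume the admissibility bounds with $R_0=R^{1/7}$ in place of $R$. Apply the estimates above with tolerance $\tau/R_0^6$. Each of the at most $2R_0^4$ noisy outputs changes by at most $R_0^{-6}$ in total variation. Couple the two runs, then fix the noise by averaging.

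## B PROGRESS MOVES ALONG DIAGONALS

**Planting the chain.** Draw uniform background tables and independent uniform $x_1,\dots,x_T\in\Sigma^m$. Set $a_1=0$ and $a_{t+1}=Ax_t$. Overwrite entry $a_{t,j}$ of table $(t,j)$ with $x_{t,j}$. The resulting input $f$ is uniform: given the earlier stages, each stage replaces fixed entries by fresh uniform words.

Fix the background. Let $f^{(t)}$ be the input with only stages $1,\dots,t$ overwritten. A probe of table $(s,j)$ is a *hit* if its address is $a_{s,j}$. A computation with no hit beyond stage $t$ runs identically on $f$ and $f^{(t)}$.

### B.1 A machine rarely finds addresses before reading their prerequisites

Fix $t\ge0$ and $x_1,\dots,x_t$. Consider a machine that makes a batch of probes in each step. For $s>t$, its first hit on a table of stage $s+1$ is *premature* if it hit at most $m/2$ tables of stage $s$ in earlier steps.

**Lemma B.1 (Premature hits are rare).**

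- The machine is deterministic. Its program and initial state do not depend on $x_{t+1},\dots,x_T$.
- It makes at most $Q$ probes, where $2Q\le\sqrt q$.

For every integer $1\le K\le m/2$, it makes at least $K$ premature hits with probability at most $q^{-K/2}$.

*Proof: expose one probe at a time.*

**Describe the history.** Within a step, order the probes by decreasing stage. Reveal whether each is a hit, together with its answer. Stop at the $K$th premature hit. Every revealed condition has one of the forms

$$x_{s,j}=y,\qquad(Ax_s)_j=a,\qquad(Ax_s)_j\ne a.$$

Each involves a single $x_s$, so these vectors remain independent given the history.

**Bound the next probe.** Consider a probe at stage $s+1$ that would be a premature hit if it hit. The history fixes at most $m/2$ coordinates of $x_s$. All earlier first hits at stage $s+1$ were premature, so it fixes at most $K-1$ coordinates of $Ax_s$. This makes at most $m-1$ equalities.

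Given these equalities alone, every other coordinate of $Ax_s$ is uniform on $\Sigma$, by the independence of rows. Inequalities on the fixed coordinates are implied by the equalities. Each remaining inequality fails with probability $1/q$. The conditional probability of a hit is therefore at most

$$\frac{1/q}{1-Q/q}\le\frac2q.$$

Summing over the positions of the $K$ premature hits gives $\binom QK(2/q)^K\le q^{-K/2}$. □

### B.2 The number of diagonals bounds the number of stages

Choose $\gamma\ge2k$ and an integer $H\ge1$. Pack whole groups greedily into consecutive *columns* of at most $\gamma$ slots. Every column except the last has more than $\gamma/2$ slots. Divide the layers into *rows* of $H$ layers, with the last possibly shorter.

The *block* in column $\alpha$ and row $\beta$ lies on diagonal $\alpha+\beta-1$. The number $G$ of diagonals satisfies

$$G\le1+2M/\gamma+L/H.\tag{3}$$

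Every outside state used by a block is an initial state or belongs to an earlier diagonal.

For a block and a stage $t$, define its *block machine* as follows. Supply all outside states, including the column's starting states, from the run on $f^{(t)}$. Answer the block's own probes from $f$, with one step per layer. Given $x_1,\dots,x_t$, this machine satisfies the assumptions of Lemma B.1.

The grid has *advance* $g$ if every block machine hits a stage beyond $t+g$ with probability at most $2R^{-9}$. This must hold for every $t$, background and $x_1,\dots,x_t$.

**Lemma B.2 (Advances add over diagonals).**

- The probe bank is given by Lemma A.1, and its grid has advance $g$.

Then $T\le gG$.

*Proof: reveal the chain diagonal by diagonal.*

Suppose $gG<T$. For each block on diagonal $i$, use its block machine with $t=(i-1)g$. There are at most $R^2$ blocks. Except with probability $2R^{-7}$, no such machine hits a stage beyond its value of $ig$.

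On this event, we claim that the actual run has no hit beyond stage $ig$ on the first $i$ diagonals. Assume this for $i-1$. The earlier diagonals depend only on one another and on their probes, so their states agree on $f$ and $f^{((i-1)g)}$. Each block on diagonal $i$ therefore coincides with its block machine. This proves the claim.

The run thus never hits stage $T$, and it gives the same answer as on $f^{(T-1)}$. That answer is independent of $x_T$. The success probability is at most $1/r+2R^{-7}<1/3$, a contradiction. □

In particular, **$T\le L$**. Use one column and $H=1$. In a single step, any first hit beyond stage $t+1$ is premature, so Lemma B.1 gives advance $1$.

## C STORAGE AND INTAKE LIMIT THE ADVANCE OF A BLOCK

### C.1 A narrow block must recompute its inputs

**Theorem C.1 (Slot–depth trade-off).**

- The bank is admissible and solves at least half of the inputs.
- Its groups satisfy $kS\le mw/80$.

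Then (1) holds for every integer $\Delta\ge2$.

*Proof: charge future hits to the current state, then count repeated reads.*

Take $\gamma=mw/(40S)$ and $H=\Delta^\Delta-1$. By Lemma B.2 and (3), it suffices to prove advance $\Delta+2$. Fix a block machine with parameter $t$. We may assume $t+\Delta+2<T$. At any step the machine has at most $2^{\gamma S}=q^{m/40}$ possible states.

**1. Bound what the state holds.** For a step $u$, consider the rest of the block's run from $u$, forgetting all earlier hits. For $s>t$, let $\mu_s(u)$ count its premature hits at stage $s+1$.

Apply Lemma B.1 with $K=\lfloor m/10\rfloor+1$ to the machine started from each step and each possible state. Since $\lfloor m/10\rfloor\ge m/20$, the total failure probability is at most $Lq^{m/40-K/2}\le Lq^{-1/2}$. Apply it also with $K=1$ to the fixed starting state. Except with probability $(L+1)q^{-1/2}\le2R^{-9}$, the full run has no premature hit, and

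$$\sum_{s>t}\mu_s(u)\le m/10\qquad\text{for every step }u.\tag{4}$$

Fix a run with these two properties.

For an interval $I$ of steps, let $n_s(I)$ count the stage-$s$ tables hit during $I$. The definition of $\mu_s$ gives

$$n_s([u,v-1])\le m/2\quad\Longrightarrow\quad n_{s+1}([u,v])\le\mu_s(u).\tag{5}$$

In particular, one step hits at most $m/10$ tables of any stage $s\ge t+2$.

**2. State the interval bound.** We prove the following by induction on $\eta\ge0$, with $0^0=1$. If

$$n_{t+2+\eta}(I)\ge m/5\qquad\text{and}\qquad\sum_{s=t+2}^{t+1+\eta}\mu_s(u)\le\kappa\quad\text{for all }u\in I,$$

then

$$|I|\,\kappa^\eta\ge(m\eta/10)^\eta.\tag{6}$$

For $\eta=0$, this says that $I$ is nonempty.

**3. Cut the interval.** Let $\eta\ge1$ and $s=t+1+\eta$. From the left of $I$, repeatedly remove a shortest interval with $n_s\ge m/5$. Call the pieces $I_1,\dots,I_n$, and call the possibly empty remainder $I_{n+1}$. Without its last step, each piece has $n_s<m/5$. With that step, it has $n_s<3m/10$.

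For $c\le n$, put $\nu_c=n_{s+1}(I_{c+1})$. Apply (5) from any $u\in I_c$ to the end of $I_{c+1}$. Since $3m/10+m/5=m/2$,

$$\mu_s(u)\ge\nu_c\qquad\text{for all }u\in I_c.\tag{7}$$

Thus the hits made during one piece occupy storage throughout the preceding piece. Also $n_{s+1}(I_1)\le m/10$, by (4) and (5). Because $n_{s+1}(I)\ge m/5$,

$$\sum_{c\le n}\nu_c\ge m/10.\tag{8}$$

**4. Apply the induction.** By (7), the induction hypothesis applies to $I_c$ with $\kappa-\nu_c\ge0$ in place of $\kappa$. It gives

$$|I_c|(\kappa-\nu_c)^{\eta-1}\ge\bigl(m(\eta-1)/10\bigr)^{\eta-1}.$$

The inequality of arithmetic and geometric means gives

$$\kappa^\eta(\eta-1)^{\eta-1}\ge\eta^\eta\nu_c(\kappa-\nu_c)^{\eta-1}.$$

Together these imply $|I_c|\kappa^\eta\ge\eta^\eta\nu_c(m/10)^{\eta-1}$. Summing over $c$ and using (8) proves (6).

**5. Bound the advance.** Take $\eta=\Delta$ and $\kappa=m/10$, as allowed by (4). The block has fewer than $\Delta^\Delta$ steps. By (6), it hits fewer than $m/5$ tables of stage $t+\Delta+2$. The earliest hit at any later stage would then be premature, so there is none. □

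**Corollary C.2 (Exchange rate and depth separation).**

1. There is a constant $\rho_0$ with the following property. Let $\rho$ be an integer with $\rho_0\le\rho\le\min(m,T)/6$, and let $b$ be sufficiently large in terms of $m,T$. Among admissible banks with $S=w$, $k\le m/80$ and at most $mT/\rho$ slots, the least depth that solves the task is $T\rho^{\Theta(\rho)}$.
2. Fix an integer $C\ge1$, put $m=80C$, and let $b\to\infty$. For some $T=O_C(\log N/\log\log N)$, a bidirectional bank with $m$ one-word slots solves the task in $2T$ layers. Every causal bank with $M\le Cm$, $S\le Cw$ and $h,d,1/\tau\le R$ needs more than $R=N^{1/20-o(1)}$ layers.

*Proof: choose $\Delta$.*

For part 1, we have $1+80M/m\le81T/\rho$. Take $\Delta=\lfloor\rho/162\rfloor-2$. Then (1) gives $L\ge T\Delta^\Delta/(4(\Delta+2))$. Theorem D.2 with parameter $6\rho$ gives the upper bound, and its bank is admissible for large $b$.

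For part 2, take the least $\Delta$ with $\Delta^\Delta\ge2R$, and put $T=(\Delta+2)(80C^2+2)+1$. A causal bank with the stated resources and $L\le R$ would be admissible and violate (1). Lemma D.1 gives the bidirectional bank. □

### C.2 A block with little intake advances at most two stages

**Theorem C.3 (Square law).**

- The bank is admissible and solves at least half of the inputs.
- Its intake is $B$. Put $E=mw/(8B)$.

Then $T\le L$ and

$$T\le2+10\sqrt{ML/E}+8kL/E.\tag{9}$$

For $B=w$ and $T\ge4$, this gives the lower bound in (2).

*Proof: enumerate what the block takes in.*

**Bound the advance.** Suppose $\gamma H\le E$, and fix a block machine with $t+2<T$. Its summaries have at most $2^{EB}=q^{m/8}$ joint values. Each value determines all states in the block, and hence a list of at most $Q$ probes.

The vector $a_{t+2}=Ax_{t+1}$ is uniform on $\Sigma^m$. A fixed list therefore hits more than $m/2$ tables of stage $t+2$ with probability at most $(Q/q)^{m/2}\le q^{-m/4}$. By a union bound, the actual list does so with probability at most $q^{-m/8}$. Otherwise, the earliest hit beyond stage $t+2$ would be premature. Lemma B.1 now gives advance $2$.

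**Choose the grid.** Put $y=\sqrt{LE/M}$. If $y<1$, then $L<\sqrt{ML/E}$. If $E<2k$, then $L<2kL/E$. In either case, (9) follows from $T\le L$.

Otherwise, take $H=\min\{\lceil y\rceil,\lfloor E/(2k)\rfloor\}$ and $\gamma=E/H\ge2k$. Then

$$2M/\gamma\le4\sqrt{ML/E},\qquad L/H\le\sqrt{ML/E}+4kL/E.$$

Lemma B.2 and (3) give (9). □

## D EXPLICIT SCHEDULES ATTAIN BOTH BOUNDS

The constructions for the mixing chain use one dot-product head of dimension $O(b)$, with fixed additive biases between slots. Their values do not depend on the reader, and they do not use the total weight.

**Lemma D.1 (One layer performs a lookup or a linear combination).**

- The tolerance satisfies $\tau\le1/(4(rb+mr^2))$.

In one layer, a slot holding $a$ can obtain $f_{t,j}(a)$. Alternatively, it can obtain a fixed $\mathbb F_r$-linear combination of words offered by at most $m$ visible slots.

Consequently, $m$ bidirectional one-word slots solve the task in $2T$ layers. So do $2m+2$ causal slots in $(3m+2)T$ layers, if the first slot may also read the last.

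*Proof: average, then round.*

**Look up.** Represent digits by $0,\dots,r-1$. Give each record of entry $(t',j',a')$ the score $-\beta\|(t,j,a)-(t',j',a')\|^2$. This is a dot product after dropping a term that depends only on the reader. The $i$th digit $y$ of an entry has value $y/r$ in coordinate $i$, and zero elsewhere. Give slots sufficiently low scores. As $\beta$ grows, the average tends to $f_{t,j}(a)/(rb)$.

**Combine.** Represent the coefficients by integers $c_i\in\{1,\dots,r\}$. Give source slot $i$ score $\log c_i$ and value $z_i/r$, where $z_i$ is its offered word. Give all other sources sufficiently low scores. The average is then arbitrarily close to $\sum_ic_iz_i/(r\sum_ic_i)$, whose known denominator is at most $mr^2$. In both operations, rounding recovers the integer numerator exactly. Reduce it modulo $r$.

**Schedule the stages.** The bidirectional bank alternates the two operations. With one backward edge, place two sets of $m$ slots between the first and last slots. The second set computes a stage from the first in two layers. Each word then returns to the first set in three copies, through the last slot and the first slot. □

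**Theorem D.2 (Recomputation saves slots).**

- $\Delta$ is an integer with $1\le\Delta\le\min(m,T)$, and $\tau$ is as in Lemma D.1.

A causal bank with $S=w$, $M\le6mT/\Delta$ and $L\le6T\Delta^\Delta$ solves every input.

*Proof: store every $\Delta$th stage.*

**Allocate the slots.** Divide the stages into at most $2T/\Delta$ segments of at most $\Delta$ stages. Divide the $m$ indices into at most $\Delta$ batches of size at most $p=\lceil m/\Delta\rceil$. For each segment in order, allocate $\Delta$ consecutive work sets of $p$ slots, followed by a checkpoint of $m$ slots. Each segment uses at most $3m$ slots.

**Compute one batch.** Work set $u$ computes a requested batch of the segment's $u$th stage. Let $F(u)$ bound the layers needed. For $u=1$, it forms addresses from the preceding checkpoint and looks them up, so $F(1)=2$. The first segment starts from address zero.

For $u>1$, compute each batch of the preceding stage in work set $u-1$. After each one, add its contribution to the addresses held in work set $u$. Finish with a lookup. All reads go to earlier slots, and each slot holds one word. We have $F(u)=\Delta(F(u-1)+1)+1$, and so $F(u)+1\le3(\Delta+1)^{u-1}$.

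**Fill the checkpoint.** Compute and copy each batch of the segment's last stage. Over all segments, the depth is at most $6T(\Delta+1)^{\Delta-1}\le6T\Delta^\Delta$. □

**Theorem D.3 (The schedule applies to general banks).**

- A bidirectional bank has $m$ slots and $T$ layers, and its states do not depend on the errors.
- Its log-weights have absolute value at most $\Lambda$, where $\Lambda\ge\log(N+m)$.
- $\Delta$ is an integer with $1\le\Delta\le\min(m,T)$.

A causal bank with at most $6mT/\Delta$ slots and $2T(\Delta+3)^\Delta$ layers reproduces its final states. It has $h$ heads, value dimension $\max(d,\lceil S\rceil)$, tolerance $\Omega(\tau/\Delta^2)$, and states of $O(S+hd\log(2\Delta\Lambda/\tau))$ bits.

*Proof: accumulate each softmax in batches.*

**Simulate one layer.** Use the layout of Theorem D.2, with simulated layers in place of stages. Initial states are fixed and need no storage. To compute a batch, first compute and copy its own preceding states, one bit per value coordinate. These determine its queries. Next compute each batch of the preceding layer and attend to it. Finally attend to the records.

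Each head keeps a running average $\mu$ and log total weight $\lambda$. It merges a new pair by

$$\lambda=\log(e^{\lambda_1}+e^{\lambda_2}),\qquad\mu=e^{\lambda_1-\lambda}\mu_1+e^{\lambda_2-\lambda}\mu_2.$$

**Control the errors.** Read and store numbers with error at most $\tau'$. A merge increases the larger log-weight error by at most $\tau'$. It increases the larger average error by at most $\tau'$ plus the larger log-weight error. After at most $\Delta+1$ merges, both errors are $O(\Delta^2\tau')$. A sufficiently small $\tau'=\Omega(\tau/\Delta^2)$ keeps them below $\tau$. The original update then gives the correct state on every recomputation.

**Count the layers.** Here $F(0)=0$ and $F(u)\le(\Delta+1)(F(u-1)+1)+1$. Hence $F(u)+1\le(\Delta+3)^u$, and each checkpoint takes at most $\Delta(\Delta+3)^\Delta$ layers. □

**Proposition D.4 (Wide slots attain the square law).**

- We have $k\le M$, and $\tau$ is as in Lemma D.1.

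Some bank with $M$ slots, groups of size at most $k$, $S=O(mw)$ and $B=w$ solves every input within the depth in (2).

*Proof: give each stage its share of slots.*

**Distribute the words.** Let $p=\min\{m,\max(k,\lfloor M/T\rfloor)\}$ and $n=\lceil m/p\rceil$. If $p\le k$, reuse one group for all stages. Otherwise, give each stage $p$ fresh causal slots. Each slot holds $n$ consecutive words, with zero padding. Write $(I,i)$ for word $i$ of slot $I$.

**Mix by interpolation.** The entry $A_{(J,j),(I,i)}$ depends only on $n(J-I)+(j-i)$; extend it by zero to other differences. Choose $2n-1$ distinct nonzero elements $\theta\in\mathbb F_r$. The Vandermonde matrix is invertible, so there are coefficients with

$$A_{(J,j),(I,i)}=\sum_\theta c_{J,I,\theta}\,\theta^{j-i}.$$

Therefore

$$(Ax)_{(J,j)}=\sum_\theta\theta^j\sum_Ic_{J,I,\theta}\Bigl(\sum_i\theta^{-i}x_{(I,i)}\Bigr).$$

For each $\theta$, slot $I$ offers the word in parentheses. Slot $J$ reads one linear combination and adds its multiples to its $n$ addresses. Another $n$ layers perform the lookups. Each layer takes in one word per slot, and the total depth is at most

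$$3nT=O\!\left(T+\min\{mT^2/M,\;mT/k\}\right).\qquad\square$$
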